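\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bze}{\boldsymbol{\zeta}}

\begin{document}

\title{Optimal Convergence Exponents of Hierarchical Over-the-Air Federated Learning under Poisson Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Azimi-Abarghouyi and Fodor bounded the optimality gap of hierarchical over-the-air federated learning in a Poisson cluster network. Their bound has a floor that persists for every number $T$ of global iterations and grows quadratically with the cluster density. This paper determines how small the effect of the interference can be made. We give a digital over-the-air method with the same power control and resource budget that allows arbitrarily heterogeneous data. Its spatially averaged gap is at most the $O(1/T)$ bound of centralized stochastic gradient descent plus a remainder that decays faster than every power of $T$. A converse for arbitrary coding and learning rules identifies the optimal remainder and reveals a phase transition. If devices can come arbitrarily close to the servers of other clusters, the optimum is $\exp(-(C+o(1))\ln^2T/(\alpha\nu))$ beyond the critical cluster radius. Here $C$ is the number of collaborating clusters, $\alpha$ is the path loss exponent, and $e^{-\nu}$ is the probability that a device is silent. For $C>1$, attaining this constant uses channel knowledge at the servers. Below the critical radius, the optimum is $\exp(-\Theta(\sqrt{T\ln T}))$.
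\end{abstract}

\begin{IEEEkeywords}
Federated learning, hierarchical networks, over-the-air computation, stochastic geometry, converse bounds.
\end{IEEEkeywords}

\section{Introduction}
In hierarchical federated learning (FL), devices train a common model with the help of nearby edge servers, which a core server coordinates. Over-the-air computation lets all devices share one resource block, at the price of interference between the clusters. The interferers stay in place during training, so a receiver with an unfavorable neighborhood keeps it in every iteration. When the optimality gap is averaged over the network layout, such neighborhoods matter even if they are rare. Our aim is to find the part of this averaged gap that no learning or transmission scheme can remove.

\subsection{Prior Art}
The closest work is that of Azimi-Abarghouyi and Fodor \cite{source}. Their method, \texttt{MultiAirFed}, makes $\tau$ analog gradient aggregations and $\gamma$ local steps in each global iteration. For a smooth loss with Polyak--{\L}ojasiewicz (PL) constant $\delta$, initial gap $\Delta$ and learning rate $\mu$, their Theorem~1 has the form
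\begin{equation}\label{old}
\E\{F(\bw_T)\}-F^*\le(1-x)^T\Delta+\frac{1-(1-x)^T}{x}\,\mathcal{E},\qquad x=\mu(\tau+\gamma)\delta\le1 .
\end{equation}
The quantity $\mathcal E$ contains interference terms that depend on neither $\mu$ nor $T$, and it grows quadratically with the cluster density. The theorem requires each local gradient to be unbiased for the global one, and the method exchanges normalization constants without error. A later analysis by the same authors, for quantized links, admits heterogeneous data and has a floor proportional to the heterogeneity \cite{qhet}. Hierarchical over-the-air FL with multi-antenna servers is treated in \cite{aygun}.

For a single cell, the rate $O(1/T)$ is known with an error-free downlink \cite{cotaf}, with a downlink signal-to-noise ratio that grows quadratically in time \cite{wei}, and with an auxiliary error-free channel \cite{zhang}. Polynomial rates are known for stable interference that is drawn anew in each iteration \cite{yang}. Spatially averaged convergence bounds for cellular networks appear in \cite{lin}. Outside FL, it is well understood that static interferers make delays heavy-tailed \cite{baccelli}. Large deviations of Poisson interference are studied in \cite{ganesh}, and outage after removal of the nearest interferers in \cite{loyka}. We know of no earlier result that determines the optimal decay of the spatially averaged gap.

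Our construction uses several known tools. Reducing quantized updates modulo an integer, so that only their sum must lie in range, comes from secure aggregation \cite{bonawitz}. Shrinking quantizers are used in \cite{magnusson}, and our learning rates and descent estimates follow \cite{karimi,stich}. We also use bit slicing \cite{liu}, the Cauchy nonlinearity for impulsive noise \cite{cauchy}, linear codes for computing sums \cite{nazer}, and tree codes with rewinding \cite{schulman,rajagopalan}, in the linear form of \cite{sukhavasi}.

\subsection{Key Contributions}
We replace \eqref{old} by a bound whose interference term has the optimal exponent. The bound is for a new method in the network of \cite{source}.

\textit{Learning Method:} The devices aggregate quantized gradients modulo a prime. No bound on the data heterogeneity is needed.

\textit{Transmission Scheme:} All clusters transmit simultaneously. An edge server recovers the sum of its devices' bits without knowing the active devices or the interference level. There is no error-free wireless signaling.

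\textit{Convergence Analysis:} Theorem~\ref{up} bounds the gap by the centralized sampling error plus a remainder that decays faster than any power of $T$. Theorem~\ref{low} shows that the exponent of the remainder has the optimal order for every cluster radius. With cooperative reception, it also has the optimal constant above the critical radius.

\textit{System Design Insights:} The cluster density affects neither the sampling term nor that constant. What matters is whether foreign devices can approach a server, how often they are silent, and how many servers listen.

\section{System Model}
\subsection{Network Topology}
The $C$ edge servers that share the learning task form a fixed set $\cC\subset\mathbb R^2$ with pairwise distances at least $2r_0$. An error-free backhaul joins them to a core server. The servers of other tasks form a Poisson point process $\Phi_{\rm p}$ of density $\lambda_{\rm p}>0$. Every server has $M$ devices, placed independently and uniformly in the ring with radii $0<r_0<R$ around it. Thus $N=CM$ devices collaborate. We name nodes by their locations, which are drawn once.

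Protective zones are handled as in the interference calculations of \cite{source}. A server receives nothing from another cluster whose center is closer than $2r_0$, and a device receives nothing from a server closer than $r_0$. Interfering devices are therefore at least $2r_0-R$ away from a server if $R<2r_0$, and can be arbitrarily close otherwise.

\subsection{Channel Model}
Nodes have one antenna, and a slot has $d$ subchannels, where $d$ is the model size. The path loss exponent is $\alpha>2$. Fading is constant within a slot and independent across links and slots. Its law is $\CN(0,1)$ on the uplink and $\CN(0,\sigma_{\rm d}^2)$ on the downlink. A device knows the channels to and from its own server.

We keep the truncated channel inversion of \cite{source}. Let device $\by$ have distance $r_\by$ and uplink fading $f_\by$ to its server. If $|f_\by|^2\ge{\rm th}_1>0$, it is active and sends a symbol $s_\by$ as $\sqrt\rho\,r_\by^{\alpha/2}s_\by/f_\by$. Otherwise it is silent. As in the analysis of \cite{source}, there is no fallback transmission when a whole cluster is silent. Put
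\begin{equation}
q=e^{-{\rm th}_1},\qquad \nu=-\ln(1-q).
\end{equation}
After division by $\sqrt\rho$, server $\bz$ observes on each subchannel
\begin{equation}\label{ul}
Y=\sum_{\by\in\mathcal A^\bz}s_\by+\sum_{\by\in\mathcal I^\bz}h_{\by\bz}s_\by+Z_0,\qquad
h_{\by\bz}=\Bigl(\frac{r_\by}{\|\by-\bz\|}\Bigr)^{\alpha/2}\frac{f_{\by\bz}}{f_\by}.
\end{equation}
Here $\mathcal A^\bz$ and $\mathcal I^\bz$ are its own and the interfering active devices, and $Z_0\sim\CN(0,\sigma_0^2)$ with $\sigma_0>0$. On the downlink, device $\by$ observes $\sum_\bx\sqrt{P_{\rm d}}\,\|\bx-\by\|^{-\alpha/2}f_{\bx\by}s_\bx$ plus complex Gaussian noise of variance $\sigma_{\rm dn}^2>0$.

The other tasks may choose their symbols adaptively. We assume only that, given the locations and the past, the symbols of a slot have second moment at most one and are independent of the fading, noise and receiver randomization of that slot.

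In $T$ global iterations, \texttt{MultiAirFed} uses $(\tau+1)T$ slots in each direction, $(\tau+\gamma)T$ mini-batch gradients per device, and $T$ backhaul exchanges. We call this the \emph{budget} $T$. A scheme within this budget has no larger latency under the latency formula of \cite{source}.

\section{Proposed Learning Method}
The global loss is $F=\frac1N\sum_\by F_\by$ on $\mathbb R^d$, with minimum $F^*$. Weights for dataset sizes can be absorbed into the local losses $F_\by$. All devices start at a common model whose gap is at most a known $\Delta>0$. The constants $L,\delta,\sigma,B$ are defined in Section~V. Throughout,
\[
\kappa=L/\delta,\qquad \ell=\ln T .
\]

The method proceeds in rounds. Round $k$ has a learning rate $\mu_k$, a resolution $\varepsilon_k$, a range $A>1$, and a prime $p\in(2NA,4NA]$. Device $\by$ forms an estimate $\bg_{\by,k}$ of $\nabla F_\by(\bw_k)$. It rounds each entry of $\bg_{\by,k}/\varepsilon_k$ at random to an adjacent integer, without bias, and obtains $\mm_{\by,k}$. The network computes and broadcasts the modulo sum, and the devices update:
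\begin{equation}\label{round}
\mm_k=\sum_\by\mm_{\by,k}\bmod p,\qquad \bw_{k+1}=\bw_k-\frac{\mu_k\varepsilon_k}{N}\mm_k .
\end{equation}
The entries of $\mm_k$ are taken in $(-p/2,p/2)$. With $\hat\bg_k=\frac{\varepsilon_k}{N}\sum_\by\mm_{\by,k}$, we have
\begin{equation}\label{nowrap}
\|\hat\bg_k\|_\infty\le A\varepsilon_k\quad\Longrightarrow\quad\bw_{k+1}=\bw_k-\mu_k\hat\bg_k .
\end{equation}
The local gradients may be arbitrarily large, because only their average enters this condition.

There are two stages. The \emph{fine stage} starts from a model $\bw_0$ and a bound $\Delta'$ on its gap. It has $K=2\lceil\kappa\ell^3\rceil$ rounds. Each $\bg_{\by,k}$ is the average of $b=\lfloor0.9(\tau+\gamma)T/K\rfloor$ mini-batch gradients, and
\begin{equation}\label{fine}
\varepsilon_k^2=\varepsilon^2=\frac{\delta\Delta'e^{-\ell^3}}{d},\qquad
A=\frac{12K^3\sqrt{L\Delta'}}{\varepsilon},\qquad
\mu_k=\frac{2}{2L+\delta\max\{0,k-K/2\}} .
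\end{equation}
A device outputs $\hat\bw=\bw_K$ if $\|\bw_K-\bw_0\|\le3K^2\sqrt{\Delta'/L}$, and $\hat\bw=\bw_0$ otherwise.

When $R<2r_0$, a \emph{coarse stage} may be run first. There $\bg_{\by,k}$ is the entrywise median of three mini-batch gradients, and
\begin{equation}\label{coarse}
\Delta_k=\Bigl(1-\frac1{2\kappa}\Bigr)^k\Delta,\qquad
\varepsilon_k^2=\frac{\delta\Delta_k}{4d},\qquad A=\sqrt{8\kappa d}+2,\qquad\mu_k=\frac1L .
\end{equation}
Its number of rounds $K_{\rm c}$ is the least $k\ge0$ such that $\Delta_k\le T^4\sigma^2/(\delta B)$ or $k=H$, with $H$ given in \eqref{H}.

\begin{algorithm}
\caption{Hierarchical learning with modulo aggregation}
\begin{algorithmic}
\State Set $\Delta'=\Delta$
\If{the coarse stage is used}
\State Run $K_{\rm c}$ rounds \eqref{round} with parameters \eqref{coarse}, protected as in Section IV-C
\State Rename the resulting model $\bw_0$ and set $\Delta'=\Delta_{K_{\rm c}}$
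\EndIf
\State Run $K$ rounds \eqref{round} with parameters \eqref{fine}
\State Each device applies the output rule to its own copy of the model
\end{algorithmic}
\end{algorithm}

\section{Clustered Transmission Scheme}
The scheme has a repetition count $n$ and a scale $v\ge9M^2$. The fine stage uses $v=9M^2$ and $n=\lfloor T/(2K\lceil\log_2p\rceil)\rfloor$.

\subsection{Uplink}
Each entry of a message is reduced modulo $p$, written in binary, and assigned to one subchannel. For each bit position, all devices send their bits as symbols in $\{0,1\}$ during $n$ slots. An edge server needs the number $S$ of its devices whose bit is one. The useful term in \eqref{ul} is ${\rm Binomial}(S,q)$.

For each threshold $j\in\{1,\dots,M\}$ and slot $t$, the server draws a dither $X'_{j,t}$. Its law is ${\rm Binomial}(j-1,q)$ or ${\rm Binomial}(j,q)$, each with probability $1/2$. The estimate of $S$ is
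\begin{equation}\label{count}
\hat S=\#\Bigl\{j:\ \sum_{t=1}^n\psi\Bigl(\frac{Y_t-X'_{j,t}}{\sqrt v}\Bigr)>0\Bigr\},\qquad\psi(y)=\frac{{\rm Re}\,y}{1+|y|^2}.
\end{equation}
The server weights the counts by powers of two. The core server adds the cluster results modulo $p$.

We also consider \emph{cooperative reception}, in which the servers in $\cC$ know the activity and the gains $h_{\by\bz}$ of the collaborating devices. The gain to the device's own server is one. The devices take turns, the others sending zero, so $n$ is replaced by $\lfloor n/N\rfloor$. Each server discards the slots in which the sender is silent, divides by the gain, and forms the sum in \eqref{count} with $M=q=1$. The core server adds the $C$ sums and decides by the sign.

\subsection{Downlink}
The servers in $\cC$ send the bits of the broadcast message simultaneously, again for $n$ slots each. A device divides its observation by the gain from its own server and applies \eqref{count} with $M=q=1$. All other servers count as interference.

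\subsection{Error recovery in the coarse stage}
The coarse stage has many short transmissions, and some of them fail. For a sufficiently large constant $c_0$, it uses
\begin{equation}\label{H}
v=\sqrt{T/\ell},\qquad n=\lceil c_0v\rceil,\qquad H=\Bigl\lfloor\frac{T}{48n\lceil\log_2p\rceil}\Bigr\rfloor=\Theta(\sqrt{T\ell}).
\end{equation}
All nodes use one linear tree code over $\mathbb F_p$. It maps a stream $x_1,\dots,x_{2H}$ to the blocks $\sum_{i\le t}\boldsymbol\pi_{t-i}x_i$, $t\le 2H$, with $\boldsymbol\pi_i\in\mathbb F_p^6$. Its \emph{distance property} is that, if two streams first differ at $i$, their blocks differ in more than half of the positions of $[i,t]$ for every $t\ge i$. Vector streams are encoded entrywise. By linearity, the uplink delivers the encoding of the sum of the devices' streams. In each step, a receiver decodes the whole stream again, choosing a nearest codeword in block Hamming distance.

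Each device fixes its mini-batches and rounding variables for every round in advance. Then $\mm_{\by,k}$ is a fixed function of $\mm_0,\dots,\mm_{k-1}$, which we set to zero for $k\ge K_{\rm c}$. The core server maintains a stack by two commands, ``push $\mm$'' and ``pop''. Popping an empty stack does nothing, and the first command is always read as a pop. An entry pushed in step $i+1$ has \emph{stamp} $i$. Each of the $2H$ steps runs as follows.
\begin{enumerate}
\item The core server broadcasts its command. Each device decodes all commands so far and rebuilds the stack.
\item A device whose stack is $(\mm_0,\dots,\mm_{k-1})$ sends $\mm_{\by,k}$ and an alarm bit. The bit is one if, for some stamp $i$ on its stack, the stack it used in step $i$ differs from the one it now decodes for step $i$.
\item The core server decodes all sums so far. Its next command is a pop if the current alarm sum is nonzero, or if some stack entry differs from the sum now decoded for its stamp. Otherwise it pushes the current sum.
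\end{enumerate}
At the end, each device applies \eqref{round} to the bottom $K_{\rm c}$ entries of its stack, reading missing entries as zero.

Commands and replies lie in $\mathbb F_p^{d+1}$, so a step carries at most $12d$ field elements in each direction. Each stage therefore uses at most $T/2$ slots per direction. Together they use at most $0.9(\tau+\gamma)T+6H$ gradients per device and $o(T)$ backhaul exchanges. This is within the budget for large $T$.

\section{Convergence Analysis}
Assumptions 1 and 3 are those of \cite{source}. Assumption 2 is weaker than its counterpart there, which is the case $F_\by=F$.

\textbf{Assumption 1 (Smoothness):} The gradient $\nabla F$ is $L$-Lipschitz.

\textbf{Assumption 2 (Local Variance):} Mini-batches of size $B$ are drawn independently. At every model, the mini-batch gradient of device $\by$ has mean $\nabla F_\by$ and mean squared deviation at most $\sigma^2/B$.

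\textbf{Assumption 3 (PL Inequality):} For some $0<\delta\le L$ and all $\bw$, $\|\nabla F(\bw)\|^2\ge2\delta(F(\bw)-F^*)$.

Expectations include the random locations. The letter $c$ denotes positive constants that may change from line to line. These constants, and the meaning of ``large $T$'', may depend on the network parameters, including $\cC$, and on $d,L,\delta,\tau,\gamma$. They do not depend on $\sigma$, $B$, $\Delta$ or the losses.

\begin{theorem}\label{up}
Under Assumptions 1--3 and for large $T$, Algorithm~1 stays within the budget $T$, and the output of every collaborating device satisfies
\begin{equation}\label{main}
\E\{F(\hat\bw)\}-F^*\le8\Gamma+\Delta\Lambda(T),\qquad\Gamma=\frac{L\sigma^2}{\delta^2BCM(\tau+\gamma)T},
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] For any $R$, with the fine stage alone,
$\Lambda(T)=\exp\bigl(-\frac{1}{\alpha\nu}\ln^2T+c\ln T\ln\ln T\bigr)$.
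\item[(b)] For any $R$, with the fine stage and cooperative reception,
$\Lambda(T)=\exp\bigl(-\frac{C}{\alpha\nu}\ln^2T+c\ln T\ln\ln T\bigr)$.
\item[(c)] For $R<2r_0$, with both stages,
$\Lambda(T)=\exp\bigl(-c\sqrt{T\ln T}\bigr)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~A.
\end{IEEEproof}

For the converse, fix any $P\ge\max\{P_{\rm d},\rho R^\alpha/{\rm th}_1\}$. Call a scheme \emph{admissible} if it uses at most $(\tau+1)T$ slots per direction, each collaborating node spends energy at most $dP$ per slot, and the devices have no other links. Coding, power control, computation, shared randomness and backhaul use are otherwise unrestricted. All nodes may know all locations and all fading in advance. The three schemes of Theorem~\ref{up} are admissible.

\begin{theorem}\label{low}
Let $N\ge2$, and let the other tasks send independent $\CN(0,1)$ symbols. For large $T$, every admissible scheme and every collaborating device, there are quadratic losses that satisfy Assumptions 1--3 with $\sigma=0$ and initial gap at most $\Delta$, such that the output of that device obeys
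\begin{equation}
\frac{\E\{F(\hat\bw)\}-F^*}{\Delta}\ge
\begin{cases}
\exp\bigl(-\frac{C}{\alpha\nu}\ln^2T-c\ln T\ln\ln T\bigr),&R>2r_0,\\[2pt]
\exp\bigl(-\frac{3C}{2\alpha\nu}\ln^2T-c\ln T\ln\ln T\bigr),&R=2r_0,\\[2pt]
\exp\bigl(-c\sqrt{T\ln T}\bigr),&\text{any }R.
\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~B.
\end{IEEEproof}

\begin{remark}
The right side of \eqref{old} is at least $\mathcal E$, whereas \eqref{main} tends to zero. The term $\Gamma$ contains no channel parameter. It has the order of the usual bound for centralized stochastic gradient descent with all $CM(\tau+\gamma)T$ mini-batches. First-order methods cannot improve this order when the dimension is unrestricted \cite{masiha}.
\end{remark}

\begin{remark}
The quantity $\mathcal E$ contains the mean uplink interference, which is computed in \cite{source} as a multiple of
\[
\int_{r_0}^Ry^{1+\alpha}\int_{2r_0}^\infty\!\int_0^{2\pi}|xe^{i\theta}-y|^{-\alpha}\,x\,{\rm d}\theta\,{\rm d}x\,{\rm d}y .
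\]
The inner integral diverges for every $y>2r_0$. Hence, for nonzero receiver normalizing factors, \eqref{old} is infinite when $R>2r_0$. This includes the parameters used there: $r_0=4$\,m, $R=30$\,m, $\alpha=4$ and ${\rm th}_1=0.5$. Theorem~\ref{up} covers them, with $1/(\alpha\nu)\approx0.268$.
\end{remark}

\begin{remark}
The exponent in (a) has a simple origin. The $k$ interferers nearest to a server are all silent in a fraction $e^{-\nu k}$ of the slots. To spoil those slots, the next one must lie within about $(e^{\nu k}/T)^{1/\alpha}$, which has probability about $(e^{\nu k}/T)^{2/\alpha}$. The product over $k<\ell/\nu$ is about $e^{-\ell^2/(\alpha\nu)}$.
\end{remark}

\begin{remark}
Part (c) uses $R<2r_0$ only to keep interfering devices a fixed distance from the servers. It therefore holds for every $R$ if foreign devices inside a protective zone are also switched off.
\end{remark}

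Let $\mathcal G(T)$ be the infimum, over admissible schemes, of the worst-case value of $(\E\{F(\hat\bw)\}-F^*)/\Delta$ for a given device. Here $\sigma=0$, $N\ge2$, and the other tasks are as in Theorem~\ref{low}.

\begin{corollary}
As $T\to\infty$,
\begin{equation}
-\ln\mathcal G(T)=
\begin{cases}
\frac{C}{\alpha\nu}\ln^2T+O(\ln T\ln\ln T),&R>2r_0,\\
\Theta(\ln^2T),&R=2r_0,\\
\Theta(\sqrt{T\ln T}),&R<2r_0 .
\end{cases}
\end{equation}
All three orders are attained without channel knowledge at the servers. For $C=1$, so is the constant in the first line.
\end{corollary}
\begin{IEEEproof}
Set $\sigma=0$ in Theorem~\ref{up} and compare with Theorem~\ref{low}.
\end{IEEEproof}

\section{Conclusions}
The interference floor in the bound of \cite{source} can be removed at the same power and resource budget, for arbitrarily heterogeneous data. What remains is caused by rare network layouts, and its exponent changes from order $\sqrt{T\ln T}$ to order $\ln^2T$ at $R=2r_0$.

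These results are asymptotic. The proofs need very large $T$, and we make no claim that the method outperforms \texttt{MultiAirFed} in short runs. The budget does not count decoding time, which is exponential for the tree code used here. For $C>1$ and $R>2r_0$ without channel knowledge at the servers, we locate the optimal constant only between $1/(\alpha\nu)$ and $C/(\alpha\nu)$. The constants for $R\le2r_0$ also remain open.

\appendices
\section{Proof of Theorem 1}
Write $G=F-F^*$. Smoothness gives
\begin{equation}\label{move}
\|\nabla F(\bw)\|^2\le2LG(\bw),\qquad G(\bw')\le2G(\bw)+L\|\bw'-\bw\|^2 .
\end{equation}
Let $\bw'=\bw-\mu(\nabla F(\bw)+\bze)$ with $\mu\le1/L$. Smoothness and the PL inequality give
\begin{align}
G(\bw')&\le(1-\mu\delta)G(\bw)+\tfrac\mu2\|\bze\|^2,\label{path}\\
\E G(\bw')&\le(1-\mu\delta)G(\bw)+\tfrac{L\mu^2}2\E\|\bze\|^2\qquad\text{if }\E\bze=\mathbf 0.\label{mean}
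\end{align}
By \eqref{move} and the output rule, a device that enters the fine stage at $\bw_0$ satisfies, whatever errors occur,
\begin{equation}\label{safe}
G(\hat\bw)\le2G(\bw_0)+9K^4\Delta' .
\end{equation}

\subsection{The fine stage without transmission errors}
\begin{lemma}\label{lfine}
If the fine stage starts at a common $\bw_0$ with $G(\bw_0)\le\Delta'$ and runs over error-free links, then $\E G(\hat\bw)\le7\Gamma+2\Delta'e^{-\ell^3}$ for large $T$.
\end{lemma}
\begin{IEEEproof}
Let $\tilde\bw_k$ be the trajectory with the modulo reduction omitted. Along it, $\bze_k=\hat\bg_k-\nabla F(\tilde\bw_k)$ has conditional mean zero and second moment at most $s^2=\sigma^2/(BNb)+d\varepsilon^2$. By \eqref{mean},
\[
\E G(\tilde\bw_{K/2})\le\Delta'e^{-\ell^3}+s^2/(2\delta).
\]
For $k\ge K/2$, put $j=k-K/2+2\kappa$, so that $\mu_k=2/(\delta j)$. Since $(1-2/j)/j+1/j^2\le1/(j+1)$, induction with \eqref{mean} gives $\E G(\tilde\bw_k)\le\Delta'e^{-\ell^3}+2Ls^2/(\delta^2j)$. In particular,
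\begin{equation}\label{sgd}
\E G(\tilde\bw_K)\le\Delta'e^{-\ell^3}+\frac{4Ls^2}{\delta^2K}.
\end{equation}

Let $\Xi=\sum_{k<K}\|\bze_k\|^2$, so $\E\Xi\le Ks^2$. By \eqref{path} and \eqref{move}, $\|\nabla F(\tilde\bw_k)\|^2\le2L\Delta'+\Xi$. Hence, if $\Xi\le uL\Delta'$ with $u\ge1$, then $\|\hat\bg_k\|\le3\sqrt{uL\Delta'}$ for all $k$.

For $u=16K^6$, this and \eqref{nowrap} show that $\bw_k=\tilde\bw_k$ throughout, so the output is $\tilde\bw_K$ or $\bw_0$. For $u=K^2$, the total displacement is at most $3K^2\sqrt{\Delta'/L}$, so the output is $\tilde\bw_K$. By \eqref{safe} and Markov's inequality,
\[
\E G(\hat\bw)\le\E G(\tilde\bw_K)+\Delta'\,\PP\{\Xi>K^2L\Delta'\}+11K^4\Delta'\,\PP\{\Xi>16K^6L\Delta'\}
\le\E G(\tilde\bw_K)+\frac{2s^2}{KL}.
\]
With \eqref{sgd} and $\delta\le L$, this is at most $\Delta'e^{-\ell^3}+6Ls^2/(\delta^2K)$. For large $T$, we have $bK\ge\frac67(\tau+\gamma)T$ and $6\kappa\le K$, which gives the claim.
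\end{IEEEproof}

\subsection{The receiver}
Fix the locations and condition on the past. On both the uplink and the downlink, the input of \eqref{count} is $Y=X+Z$ with $X\sim{\rm Binomial}(S,q)$. The cross fading and the noise are Gaussian. Therefore $Z$ is conditionally $\CN(0,V)$ for a random $V$, and $(Z,V)$ is independent of $X$ and the dither. We allow $V=\infty$ for a discarded slot, whose summand is zero.

\begin{lemma}\label{lrec}
Let $v\ge9M^2$. Suppose that $\eta_t=\E\{v/(v+V)\mid\text{past}\}\ge\eta>0$ in every slot $t$. Then
\[
\PP\{\hat S\ne S\}\le M\exp\Bigl(-\frac{nq^2\eta}{144\,v\,(2+\ln(1/\eta))}\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
Let $U=V/v$, $\chi=1/(1+U)$ and $Z'\sim\CN(0,U)$. For real $x$ and $r>0$,
\[
\E e^{-r|x+Z'|^2}=\frac{e^{-a}}{1+rU},\qquad a=\frac{rx^2}{1+rU}.
\]
Differentiate in $x$ and use $1/(1+|y|^2)=\int_0^\infty e^{-r(1+|y|^2)}{\rm d}r$. This gives
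\[
\phi(x):=\E\psi(x+Z')=\int_0^\infty\frac{x\,e^{-r}e^{-a}}{(1+rU)^2}\,{\rm d}r,\qquad
\phi'(x)=\int_0^\infty\frac{e^{-r}(1-2a)e^{-a}}{(1+rU)^2}\,{\rm d}r .
\]
The function $\phi$ is odd. We have $(1-2a)e^{-a}\ge1-3a\ge1-3rx^2$. Under the density $e^{-r}$, the increasing function $r$ has mean one and is nonpositively correlated with the nonincreasing function $(1+rU)^{-2}$. Also $(1+rU)^{-2}\ge e^{-2rU}$. So, for $|x|\le1/3$,
\begin{equation}\label{slope}
\phi'(x)\ge\frac{1-3x^2}{1+2U}\ge\frac\chi3 .
\end{equation}
Next, $\psi(y)^2\le1/(1+|y|^2)$ and $1/(1+rU)\le\min\{1,\chi\max(1,1/r)\}$. Splitting the integral at $\chi$ and $1$ gives
\begin{equation}\label{var}
\E\psi(x+Z')^2\le\int_0^\infty\frac{e^{-r}}{1+rU}\,{\rm d}r\le\chi\bigl(2+\ln(1/\chi)\bigr).
\end{equation}

Let $\psi_t$ be the summand for threshold $j$, and suppose $S\ge j$. The value $(X-X'_{j,t})/\sqrt v$ lies in $[-1/3,1/3]$. If $X$ and the dither had the same binomial law, the mean of $\psi_t$ would vanish because $\phi$ is odd. By \eqref{slope}, each further Bernoulli summand in $X$ raises the mean by at least $q\eta_t/(3\sqrt v)$. Averaging over the two dither laws gives
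\[
\E\{\psi_t\mid\text{past}\}\ge\beta\eta_t,\qquad\beta=q/(6\sqrt v).
\]
The right side of \eqref{var} is concave in $\chi$. Thus $\E\{\psi_t^2\mid\text{past}\}\le\omega\eta_t$ with $\omega=2+\ln(1/\eta)$. Take $\theta=\beta/(2\omega)$. Since $|\psi|\le1/2$ and $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\begin{equation}\label{mgf}
\E\{e^{-\theta\psi_t}\mid\text{past}\}\le1-\frac{\beta^2\eta_t}{4\omega}\le e^{-\beta^2\eta/(4\omega)} .
\end{equation}
Iterating over the slots, Markov's inequality bounds the error probability of this threshold by $e^{-n\beta^2\eta/(4\omega)}$. For $S<j$, the same argument applies to $-\psi_t$. A union bound over $j$ finishes the proof.
\end{IEEEproof}

\subsection{The network layout}
Define
\[
Q=\max_{\bz\in\cC}\ \sum_{\bx\in\cC\cup\Phi_{\rm p}}(1+\|\bx-\bz\|)^{-\alpha}\ \ge1 .
\]
The summand is integrable and lies in $[0,1]$, and $e^{\theta x}-1\le(e^\theta-1)x$ on $[0,1]$. By Campbell's theorem, the Poisson part of each sum has moment generating function at most $\exp(c(e^\theta-1))$. Chernoff's bound with $\theta=\ln u$ gives, for large $u$,
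\begin{equation}\label{Q}
\PP\{Q>u\}\le\exp(-\tfrac12u\ln u).
\end{equation}

Consider the downlink to a device $\by$ of server $\bz$. An interfering server $\bx$ has $\|\bx-\by\|\ge r_0$, so $1+\|\bx-\bz\|\le c\|\bx-\by\|$. With probability $1/e$ the wanted fading gain is at least $\sigma_{\rm d}^2$, and then the conditional mean of $V$ is at most $cQ$. By Jensen's inequality,
\begin{equation}\label{etad}
\eta_t\ge\frac{v}{e(v+cQ)} .
\end{equation}

For the uplink to $\bz$, let $D_0\le D_1\le\cdots$ be the distances of the devices that can interfere. If the device at distance $D_j$ belongs to server $\bx$, then $1+\|\bx-\bz\|\le(2+R)\max\{1,D_j\}$. Hence $\sum_{j\ge k}D_j^{-\alpha}\le cQ\max\{1,D_k^{-\alpha}\}$. The $k$ nearest devices are all silent with probability $e^{-\nu k}$. In that case, by \eqref{ul}, the conditional mean of $V$ is at most $\sigma_0^2+(R^\alpha/{\rm th}_1)\sum_{j\ge k}D_j^{-\alpha}$. Therefore
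\begin{equation}\label{etau}
\eta_t\ge\eta^\bz:=\sup_{k\ge0}\frac{e^{-\nu k}\,v}{v+cQ\max\{1,D_k^{-\alpha}\}} .
\end{equation}
Both \eqref{etad} and \eqref{etau} hold for every past.

\subsection{Parts (a) and (b)}
Here $v=9M^2$. Call $\bz$ \emph{jammed} if $\eta^\bz<\ell^{11}/T$. Fix server locations with $Q\le\ell^3$. By \eqref{Q}, the other server locations have probability at most $e^{-\ell^3}$. Put
\[
a_k=(\ell^{15}e^{\nu k}/T)^{1/\alpha},\qquad k_*=\lfloor(\ell-16\ln\ell)/\nu\rfloor .
\]
For $k<k_*$ and large $T$, we have $a_k\le\ell^{-1/\alpha}<\min\{1,r_0\}$. By \eqref{etau}, a jammed server has $D_k<a_k$ for all $k<k_*$.

Since $Q\le\ell^3$, at most $c\ell^3$ devices have their servers within $R+r_0$ of $\bz$. They are placed independently, and each falls within distance $a$ of $\bz$ with probability at most $a^2/(R^2-r_0^2)$. A union bound over ordered choices of distinct devices gives
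\begin{equation}\label{jam}
\PP\{\bz\text{ is jammed}\}\le\prod_{k<k_*}c\ell^3a_k^2\le\exp\Bigl(-\frac{\ell^2}{\alpha\nu}+c\ell\ln\ell\Bigr),
\end{equation}
because $\sum_{k<k_*}(\ell-\nu k)=\ell^2/(2\nu)+O(\ell)$. Open discs of radius $r_0$ around different servers in $\cC$ are disjoint. The same union bound therefore shows that all $C$ servers are jammed with probability at most the $C$th power of the right side of \eqref{jam}.

Both $K$ and $\log_2p$ are $O(\ell^3)$. So $n\ge cT/\ell^6$, and the fine stage makes $O(\ell^6)$ estimates \eqref{count}. If no server is jammed, Lemma~\ref{lrec} applies to every link with $\eta=\ell^{11}/T$. Each estimate then fails with probability at most $Me^{-c\ell^4}$. The probability $P_{\rm e}$ of any error in the fine stage thus satisfies
\begin{equation}\label{Pe}
P_{\rm e}\le\exp\Bigl(-\frac{\ell^2}{\alpha\nu}+c\ell\ln\ell\Bigr).
\end{equation}
Without errors, the output is that of the error-free run with the same mini-batches and roundings. By Lemma~\ref{lfine} and \eqref{safe},
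\begin{equation}\label{total}
\E G(\hat\bw)\le7\Gamma+\Delta'\bigl(2e^{-\ell^3}+11K^4P_{\rm e}\bigr).
\end{equation}
With $\Delta'=\Delta$, this proves (a).

For (b), the decision is the sign of the sum over slots of the average of the $C$ summands. By convexity, the exponential moment in \eqref{mgf} for this average is at most that of a link which picks one server uniformly at random in each slot. That link has the form of Lemma~\ref{lrec} with $M=q=1$. Its variance is the variance at the chosen server divided by $|h_{\by\bz}|^2$, or $\infty$ if the sender is silent. For every $\bz\in\cC$, the sender is active and has $|h_{\by\bz}|\ge1$ with probability at least $c$, independently of the interference. Hence this link has $\eta_t\ge c\max_\bz\eta^\bz$. Each estimate now fails with probability at most $Me^{-c\ell^4}$ unless all servers are jammed. So \eqref{Pe} holds with $C\ell^2$ in place of $\ell^2$, and \eqref{total} gives (b).

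\subsection{Part (c)}
Call a step of Section IV-C \emph{corrupted} if some estimate \eqref{count} in it is wrong.

\begin{lemma}\label{ltree}
A code with the distance property exists. If $H\ge5$ and at most $H/20$ steps are corrupted, then the bottom $H$ entries of every device's final stack are the sums $\mm_0,\dots,\mm_{H-1}$ of the error-free run.
\end{lemma}
\begin{IEEEproof}
Draw the $\boldsymbol\pi_i$ independently and uniformly. For a stream of length $l$ with $x_1\ne0$, the first $l$ blocks are independent and uniform. At least half of them vanish with probability at most $2^lp^{-3l}$. The sum over streams and lengths is at most $\sum_{l\ge1}(2/p^2)^l<1$. Linearity and shift invariance then give the distance property for some code.

Let $J$ be the number of corrupted steps. Call a step \emph{bad} if some receiver decodes some stream wrongly in it. Suppose a decoding in step $t$ is first wrong at position $i$. By the distance property and the triangle inequality, more than a quarter of the steps in $[i,t]$ are corrupted. In particular, $t-i+1<4J$. Take such a window for the last bad step, then one for the last bad step before that window, and so on. These windows are disjoint and cover all bad steps. So at most $4J$ steps are bad.

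Call an entry of the true stack with stamp $i$ \emph{valid} if all devices used the true stack in step $i$ and the entry equals the true sum of that step. Such an entry lies directly on top of the stack of step $i$. By induction, the run of valid entries at the bottom is a prefix of the error-free sequence. Let $\Pi$ be the length of this run minus the number of entries above it.

Since $p>N$, the alarm sum vanishes only if no alarm is raised. After a step that is not bad, the command is therefore a pop if some entry is invalid, and a push of a valid entry otherwise. In both cases $\Pi$ grows by one. No command lowers $\Pi$ by more than one. After $t$ commands, $\Pi\ge t-1-8J$.

In the last step, every device decodes the first $2H-4J$ commands correctly. The remaining commands remove at most $4J$ entries. Hence at least $2H-1-16J\ge H$ bottom entries are correct.
\end{IEEEproof}

Let $R<2r_0$, so that $D_0\ge2r_0-R$. If $Q\le v=\sqrt{T/\ell}$, then \eqref{etad} and \eqref{etau} with $k=0$ give $\eta_t\ge c$ on every link. A step makes a bounded number of estimates. By Lemma~\ref{lrec}, we can choose $c_0$ so that each step is corrupted with conditional probability at most $e^{-50}$. More than $H/20$ steps are then corrupted with probability at most $2^{2H}e^{-2.5H}\le e^{-H}$. By \eqref{Q} and \eqref{H}, the conclusion of Lemma~\ref{ltree} fails with probability at most
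\begin{equation}\label{simfail}
e^{-H}+\exp(-\tfrac12v\ln v)\le e^{-c\sqrt{T\ell}} .
\end{equation}

Now consider the error-free coarse run. Call round $k$ \emph{typical} if $\|\bg_{\by,k}-\nabla F_\by(\bw_k)\|_\infty\le\varepsilon_k$ for all $\by$. A median of three deviates only if two of the samples do. Applying Chebyshev's inequality to each entry and summing gives
\begin{equation}\label{atyp}
\PP\{\text{round $k$ is not typical}\}\le\frac{3N\sigma^4}{B^2\varepsilon_k^4}=\frac{48Nd^2\sigma^4}{B^2\delta^2\Delta_k^2}.
\end{equation}
Suppose $G(\bw_k)\le\Delta_k$ and round $k$ is typical. Then $\|\hat\bg_k-\nabla F(\bw_k)\|_\infty\le2\varepsilon_k$ and $\|\nabla F(\bw_k)\|\le\sqrt{8\kappa d}\,\varepsilon_k$. So \eqref{nowrap} applies, and \eqref{path} gives
\[
G(\bw_{k+1})\le(1-1/\kappa)\Delta_k+\delta\Delta_k/(2L)=\Delta_{k+1}.
\]
Moreover, whatever sums a device receives, coarse round $j$ moves its model by at most $2A\sqrt d\,\varepsilon_j/L$. The rounds from $k$ onward thus move it by at most $c\sqrt{\Delta_k}$. By \eqref{move} and \eqref{safe}, for $k\le K_{\rm c}$ and large $T$,
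\begin{equation}\label{damage}
G(\bw_k)\le\Delta_k\quad\Longrightarrow\quad G(\hat\bw)\le c\Delta_k+9K^4\Delta'\le T\Delta_k .
\end{equation}

We split $\E G(\hat\bw)$ over three events.
\begin{enumerate}
\item The conclusion of Lemma~\ref{ltree} fails. By \eqref{simfail} and \eqref{damage} with $k=0$, the contribution is at most $T\Delta e^{-c\sqrt{T\ell}}$.
\item The conclusion holds, but some round $k<K_{\rm c}$ is not typical. Apply \eqref{damage} at the first such round. Since $\Delta_k>T^4\sigma^2/(\delta B)$ and $K_{\rm c}\le T$, \eqref{atyp} bounds the contribution by $48Nd^2\sigma^2/(\delta BT^2)\le\Gamma/2$.
\item The conclusion holds and all rounds are typical. All devices enter the fine stage at one model, whose gap is at most $\Delta'\le\Delta e^{-H/(2\kappa)}+T^4\sigma^2/(\delta B)$. The fine stage uses fresh mini-batches, and \eqref{Pe} still bounds its unconditional error probability. So the right side of \eqref{total} bounds the contribution. The factor of $\Delta'$ there is at most $T^{-6}$, which gives at most $7\Gamma+\Delta e^{-H/(2\kappa)}+\Gamma/2$.
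\end{enumerate}
Adding the three contributions proves (c).\hfill$\blacksquare$

\section{Proof of Theorem 2}
By translation, the initial model is $\mathbf 0$. Let $\by_0$ be the given device and $\by_1$ another collaborating device. For $\|\bth\|^2\le2\Delta/\delta$, set
\[
F_{\by_1}(\bw)=\tfrac\delta2\|\bw\|^2-N\delta\,\bth^\top\bw,\qquad F_\by(\bw)=\tfrac\delta2\|\bw\|^2\quad(\by\ne\by_1).
\]
Then $G(\bw)=\frac\delta2\|\bw-\bth\|^2$, the assumptions hold, and only $\by_1$ has initial information about $\bth$. It suffices to bound the gap averaged over a prior on $\bth$.

\subsection{The uplink bound for $R\ge2r_0$}
Let $\bth$ be uniform on two opposite vectors of squared norm $2\Delta/\delta$. Put
\[
k=\lceil\ell/\nu\rceil,\qquad a_j=\Bigl(\frac{e^{\nu j}}{T\ell^2}\Bigr)^{1/\alpha},\quad-1\le j<k .
\]
All $a_j$ are below $\ell^{-2/\alpha}$, and hence below $r_0$ for large $T$. Let $\Omega$ be the event that both of the following hold.
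\begin{itemize}
\item For every $\bz\in\cC$ and $0\le j<k$, some cluster of $\Phi_{\rm p}$ centered at least $2r_0$ from $\bz$ has its first device at a distance in $(a_{j-1},a_j]$ from $\bz$.
\item Device $\by_1$ is within $3r_0/2$ of its server, and thus at least $r_0/2$ from all servers in $\cC$.
\end{itemize}

The clusters form a marked Poisson process, and the $Ck$ requirements concern disjoint sets of clusters. They are therefore independent of each other and of the position of $\by_1$. Consider a point at a small distance $r$ from $\bz$. The intensity of eligible first devices there is proportional to the area of the possible cluster centers. For $R>2r_0$, these centers include the ring $2r_0\le\|\bx-\bz\|\le R-r$, of area at least $c$. For $R=2r_0$, they include the difference of two discs of radius $R$ whose centers are $r$ apart, of area at least $cr$. Requirement $(\bz,j)$ thus has probability at least $ca_j^s$, with $s=2$ and $s=3$ respectively. Consequently,
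\begin{equation}\label{Omega}
\PP\{\Omega\}\ge c\prod_{j=0}^{k-1}(ca_j^s)^C\ge\exp\Bigl(-\frac{sC\ell^2}{2\alpha\nu}-c\ell\ln\ell\Bigr).
\end{equation}

Fix locations in $\Omega$. Given the fading of an uplink slot, the noise and the interference from other tasks at the $C$ servers form, independently on each subchannel, a complex Gaussian vector with covariance
\[
\boldsymbol\Sigma=\sigma_0^2\mathbf I+\sum_{\by\text{ active}}\bh_\by\bh_\by^{\mathsf H}.
\]
The sum runs over devices of other tasks. The vector $\bh_\by$ has entries $h_{\by\bz}$, with zero where a protective zone removes the cluster.

Let $\by$ be a device that meets requirement $(\bz,j)$, and let $\bh_\by^\perp$ be $\bh_\by$ with entry $\bz$ set to zero. If $\by$ is active, then for all $\bu\in\mathbb C^C$,
\[
|h_{\by\bz}|^2|u_\bz|^2\le2|\bh_\by^{\mathsf H}\bu|^2+2\|\bh_\by^\perp\|^2\|\bu\|^2
\le2\bigl(1+\|\bh^\perp_\by\|^2/\sigma_0^2\bigr)\bu^{\mathsf H}\boldsymbol\Sigma\bu .
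\]
Define $X_\bz=\sup_{\bu\ne\mathbf 0}|u_\bz|^2/(\bu^{\mathsf H}\boldsymbol\Sigma\bu)$, which is always at most $\sigma_0^{-2}$. If $\by$ is active, then
\[
X_\bz\le\min\Bigl\{\sigma_0^{-2},\frac{a_j^\alpha W_\by}{|f_{\by\bz}|^2}\Bigr\},\qquad
W_\by=2r_0^{-\alpha}|f_\by|^2\bigl(1+\|\bh^\perp_\by\|^2/\sigma_0^2\bigr).
\]
The device is at least $r_0$ from the other servers in $\cC$, so $\E W_\by\le c$. Also, $W_\by$ is independent of $f_{\by\bz}$. Splitting at $|f_{\by\bz}|^2=1/T$ shows that the minimum has mean at most $c(1/T+\ell a_j^\alpha)$. Choose one device for each requirement at $\bz$, and use the active one with the least index. The first $j$ are silent with probability $e^{-\nu j}$, independently of the fading of the next. Hence
\begin{equation}\label{X}
\E X_\bz\le ce^{-\nu k}+c\sum_{j=0}^{k-1}e^{-\nu j}\Bigl(\frac1T+\ell a_j^\alpha\Bigr)\le\frac cT .
\end{equation}
Let $\bg$ be the channel vector from $\by_1$ to the $C$ servers, divided by $\sqrt\rho$. It is independent of $\boldsymbol\Sigma$, and $\E\|\bg\|^2\le c$. By the Cauchy--Schwarz inequality,
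\[
\bg^{\mathsf H}\boldsymbol\Sigma^{-1}\bg=\sup_{\bu\ne\mathbf 0}\frac{|\bg^{\mathsf H}\bu|^2}{\bu^{\mathsf H}\boldsymbol\Sigma\bu}\le\|\bg\|^2\sum_\bz X_\bz .
\]
By \eqref{X}, the left side has mean at most $c/T$.

Reveal all fading, all random seeds, and all downlink noise and foreign downlink symbols. These are independent of $\bth$. Given them and the earlier uplink observations, only the signal of $\by_1$ depends on $\bth$, and its two values differ by at most $2\sqrt{dP}$ in norm. By the chain rule, the Kullback--Leibler divergence between the two laws of the revealed variables and the uplink observations is
\[
{\rm KL}\le(\tau+1)T\cdot4dP\cdot\E\{\bg^{\mathsf H}\boldsymbol\Sigma^{-1}\bg\}\le c .
\]
The output of $\by_0$ is a function of these variables. By the Bretagnolle--Huber inequality \cite[Ch.~2]{tsybakov}, the two error probabilities of any test sum to at least $\frac12e^{-{\rm KL}}$. Thus $\hat\bw^\top\bth\le0$ with probability at least $\frac14e^{-c}$, and in that case $G(\hat\bw)\ge\Delta$. Multiplying by \eqref{Omega} proves the first two bounds.

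\subsection{The downlink bound for any $R$}
Let the entries of $\bth$ be independent and uniform on $[-a,a]$, with $a^2=2\Delta/(\delta d)$. Put $J=\lceil\sqrt{T/\ell}\rceil$. The number of points of $\Phi_{\rm p}$ at a distance in $[r_0,2r_0]$ from $\by_0$ is Poisson with a fixed positive mean. It equals $J$ with probability at least $\exp(-J\ln J-cJ)$. Fix such locations, and let $\mathcal S$ comprise all fading and random seeds.

In downlink slot $t$, the device receives $\mathbf Y_t=\mathbf X_t+\mathbf Z_t$, where $\mathbf X_t$ comes from $\cC$. Given $\mathcal S$, the vector $\mathbf Z_t$ is $\CN(\mathbf 0,V_t\mathbf I)$ and is independent of $\bth$, $\mathbf X_t$ and the past. Moreover,
\[
\frac{\|\mathbf X_t\|^2}{d}\le U_t:=CPr_0^{-\alpha}\sum_{\bx\in\cC}|f_{\bx\by_0}|^2,\qquad
V_t\ge P_{\rm d}(2r_0)^{-\alpha}\sum_{j=1}^J|f_j|^2,
\]
where $f_1,\dots,f_J$ are the fading coefficients of the $J$ nearby servers. The last sum has a gamma law, and its reciprocal has mean $1/(\sigma_{\rm d}^2(J-1))$. The chain rule and the maximum entropy property of the Gaussian law give
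\[
I:=I(\bth;\mathbf Y_1,\mathbf Y_2,\ldots\mid\mathcal S)\le\sum_td\,\E\ln\Bigl(1+\frac{U_t}{V_t}\Bigr)\le\frac{cT}{J}.
\]
The output is a function of the $\mathbf Y_t$ and $\mathcal S$. So the differential entropy of $\bth-\hat\bw$ is at least $d\ln(2a)-I$. It is also at most $\frac d2\ln(2\pi e\,\E\|\bth-\hat\bw\|^2/d)$. On these locations, therefore,
\[
\E G(\hat\bw)\ge\frac{2\Delta}{\pi e}\,e^{-2I/d}.
\]
The unconditional gap is at least $\Delta\exp(-J\ln J-cJ-cT/J)\ge\Delta e^{-c\sqrt{T\ell}}$.\hfill$\blacksquare$

\end{document}
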